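\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\allowdisplaybreaks
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GP}{\mathbb{G}_P}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\Nb}{N_{[\,]}}
\newcommand{\Jb}{J_{[\,]}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}

\title{On the Durst--Dudley--Borisov theorem, lattices of functions and generalized empirical measures}
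\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract}: {\small We extend the Durst--Dudley--Borisov theorem from the subsets of a countable set to lattices of functions under an arbitrary law. For every separable class closed under maxima and minima, the bracketing integral, the metric entropy integral and an explicit series agree up to universal constants. For classes defined by constraints on differences, such as the monotone functions on an ordered space or the Lipschitz functions on a metric space, the expected supremum of the empirical process is at most $\sqrt2$ times that of the Brownian bridge, at every sample size. Such a class is Donsker if and only if it is pregaussian. The last two results hold for generalized empirical measures with signed, predictable, square summable weights.}

\section{Introduction}
Throughout, $P$ is a probability measure on a measurable space $(\X,\cA_\X)$. We write $P(f):=\int f\,dP$, and $\|\cdot\|_{P,r}$ is the norm of $L^r(P)$. The bracket $\llbracket f^-,f^+\rrbracket$ between two real measurable functions consists of the functions lying everywhere between them, and its size is $\|f^+-f^-\|_{P,r}$. For a class $\FF$ of measurable functions, $N(\e,\FF,\|\cdot\|_{P,r})$ and $\Nb(\e,\FF,\|\cdot\|_{P,r})$ are the least numbers of closed balls of radius $\e$, and of brackets of size at most $\e$, that cover $\FF$. We set
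\begin{align*}
D(\FF,P)&:=\int_0^\infty\sqrt{\log N(\e,\FF,\|\cdot\|_{P,2})}\,d\e,\\
\Jb(\FF,P)&:=\int_0^\infty\sqrt{\log \Nb(\e,\FF,\|\cdot\|_{P,2})}\,d\e .
\end{align*}
Sets are identified with their indicators, and $P_n$ is the empirical measure of $n$ independent observations from $P$.

By Dudley's theorem, $D(\FF,P)<\infty$ makes $\FF$ pregaussian. By Ossiander's theorem \cite{Oss}, $\Jb(\FF,P)<\infty$ makes it Donsker. Varron \cite{V14,V16} carried the classical Donsker theorems over to generalized empirical measures $\sum_i\beta_{i,n}\delta_{Y_{i,n}}$ with random weights. His bracketing theorem \cite{V16} asks for non negative summable weights and, for unbounded classes, for a balance between their $\ell^1$ and $\ell^\infty$ norms. Its application to the Dirichlet process rests on the theorem of Durst, Dudley and Borisov (\cite{DD,Bor}, see \cite[Theorem 7.3.1]{Dud}): if $\X$ is countable and $\FF$ is the class of all its subsets, then
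\begin{equation}\label{DDB}
\sum_{y\in\X}\sqrt{P(\{y\})}<\infty\;\Leftrightarrow\;\Jb(\FF,P)<\infty\;\Leftrightarrow\;\FF\text{ is Donsker}\;\Leftrightarrow\;\FF\text{ is pregaussian}.
\end{equation}

For general classes these properties differ. Bracketing numbers may be far larger than covering numbers, and pregaussian classes need not be Donsker, even among Besov balls \cite{Nic}. The characterizations of Gin\'e and Zinn \cite{GZ84} and Talagrand \cite{T87,T88} add to pregaussianity a condition on the traces of $\FF$ on the sample. Andersen \textit{et al.} \cite{AGOZ} give sufficient conditions by combining majorizing measures with brackets. The additional conditions are known to be superfluous when the underlying norm has cotype 2 \cite[Chapter 10]{LT}. This covers total variation, and Lipschitz functions on the line \cite{GZ86}. It is of little help for ordered spaces, since the Kolmogorov--Smirnov norm already has no finite cotype.

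We therefore ask: \textit{which feature of the class of all subsets is responsible for (\ref{DDB})?} The answer is \textit{its lattice structure}; countability plays no role. In general (\ref{DDB}) splits into two theorems.

The first concerns any class closed under maxima and minima. For such a class $\Jb(\FF,P)$ and $D(\FF,P)$ are equivalent, and both are equivalent to a series that generalizes the one in (\ref{DDB}). The second concerns lattices that are also stable under truncated translations, which we call Kantorovich classes. They satisfy
$$\E\sup_{f\in\FF}\sqrt n\,(P_n-P)(f)\le\sqrt2\;\E\sup_{f\in\FF}\GP(f)\qquad\text{for all }n\ge1,$$
where $\GP$ is the $P$-Brownian bridge, and they are Donsker as soon as they are pregaussian. No entropy assumption is made, and the same holds for generalized empirical measures under conditions on the $\ell^2$ and $\ell^\infty$ norms of the weights. In particular, the upper sets of an ordered space form a Donsker class if and only if they form a pregaussian one.

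The framework is set in \S\ref{sec:frame} and the three main results are stated in \S\ref{sec:res}. In \S\ref{sec:app} we apply them to ordered spaces, to a conjecture of Gao and Wellner \cite{GW}, and to the Kantorovich distance and the Dirichlet process. Proofs are in \S\ref{sec:proofs}. The Appendix shows that the two theorems cannot be merged.

\section{The mathematical framework}\label{sec:frame}
\subsection{The indexing classes}\label{sec:classes}
All classes are assumed nonempty and \textit{separable} in the sense of \cite{vH}: some countable $\FF_0\subset\FF$ is dense in $\FF$ for the product topology of $\R^\X$. This is weaker than pointwise measurability. Some such assumption is needed, as the finite subsets of an atomless space show. The envelope $F:=\sup_{f\in\FF}|f|$ is then measurable. We assume that it is everywhere finite and that $P(F^2)<\infty$; in statements about $L^r(P)$ we assume $P(F^r)<\infty$ instead.

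The class $\FF$ is a \textit{lattice} if it contains $f\vee g$ and $f\wedge g$ whenever it contains $f$ and $g$. We then take $\FF_0$ to be a lattice too. The functions $\sup\FF$ and $\inf\FF$ are monotone limits of members of $\FF_0$, so for a lattice the condition $P(F^r)<\infty$ only says that $\FF$ is bounded in $L^r(P)$.

We call $\FF$ a \textit{Kantorovich class} if, for all $f,g\in\FF$ and $s\ge0$,
\begin{align}
(f-s)\vee g&\in\FF,\label{Kmax}\\
f\wedge(g+s)&\in\FF.\label{Kmin}
\end{align}
In finite dimension this is the translation property of Murota's $L^\natural$-convex sets \cite{Mur}. It holds for the class of all measurable $f$ such that
$$f^-\le f\le f^+\quad\text{and}\quad f(x)-f(y)\le c(x,y)\ \text{ for all }x,y\in\X,$$
whatever the cost $c:\X^2\to(-\infty,\infty]$. It is preserved by intersection with a bracket.

Every lattice of sets $\CC$ also falls into this framework. Let $\widehat\CC$ be the class of all $f:\X\to[0,1]$ such that $\{f>t\}\in\CC$ for each $t\in[0,1)$. Inspecting level sets shows that $\widehat\CC$ is a Kantorovich class containing $\CC$. Each $f\in\widehat\CC$ is the uniform limit of $n^{-1}\sum_{k=0}^{n-1}\one_{\{f>k/n\}}$. Hence $\widehat\CC$ is separable, and lies in the uniformly closed convex hull of $\CC$.

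\subsection{Generalized empirical processes}
Let $K\ge1$. A \textit{$K$-scheme} is a sequence $(\beta_i,Y_i)_{i\ge1}$ in $\R\times\X$, together with a filtration $(\cA_i)_{i\ge0}$, such that:
\begin{itemize}
\item $\beta_i$ is $\cA_{i-1}$-measurable, and $\|\bb\|_2^2:=\sum_i\beta_i^2<\infty$ almost surely;
\item $Y_i$ is $\cA_i$-measurable and has a regular conditional law $Q_i\le KP$ given $\cA_{i-1}$.
\end{itemize}
We write $\|\bb\|_\infty:=\sup_i|\beta_i|$. The associated process is
\begin{equation}\label{defG}
G(f):=\sum_{i\ge1}\beta_i\big[f(Y_i)-Q_i(f)\big],\qquad f\in\FF,
\end{equation}
and $S_m(f)$ denotes its $m$-th partial sum. For each $f$ the series converges almost surely, by martingale convergence. Uniform convergence is treated in Lemma \ref{lem:def}.

The main case is that of an i.i.d.\ sample from $P$ with weights independent of the sample. Then $\cA_0=\sigma(\bb)$ and $K=1$. Taking $n$ weights equal to $n^{-1/2}$ gives the empirical process.

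\subsection{The limit process}
The bridge $\GP$ is the centered Gaussian process with covariance $\mathrm{Cov}_P(f,g)$. We put
$$\Gamma(\FF):=\sup\Big\{\E\max_{f\in\GG}\GP(f):\ \GG\subset\FF\text{ finite}\Big\}.$$
The class is \textit{pregaussian} if $\GP$ has a tight Borel version in $\ell^\infty(\FF)$. In that case $\Gamma(\FF)<\infty$ and
\begin{equation}\label{omega}
\omega(\e):=\E\sup\big\{|\GP(f)-\GP(g)|:\ f,g\in\FF,\ \|f-g\|_{P,2}\le\e\big\}\to0\quad\text{as }\e\to0 .
\end{equation}
We use three standard facts (see \cite[Chapter 2]{Dud} and \cite[Chapter 3]{LT}).
\begin{itemize}
\item The Sudakov--Fernique inequality: of two centered Gaussian vectors, the one whose increments have smaller variances has the smaller expected maximum.
\item Sudakov's minoration: $\e^2\log N(\e,\FF,\|\cdot\|_{P,2})$ is bounded if $\Gamma(\FF)<\infty$, and tends to $0$ with $\e$ if $\FF$ is pregaussian. The bounded means $P(f)$ only add $O(\log(1/\e))$ to the entropy.
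\item Passing to the closed convex hull preserves $\Gamma$ and pregaussianity.
\end{itemize}
By the last fact, Theorems \ref{T2} and \ref{T3} below apply to every lattice of sets $\CC$, through $\widehat\CC$.

\section{Results}\label{sec:res}
\subsection{A series criterion for bracketing entropy}
For $r\in[1,\infty)$ and $m\ge1$ define
\begin{equation}\label{defb}
b_m:=\sup_{f_0,\dots,f_m\in\FF}\ \min_{1\le i\le m}\Big\|\big(f_i-\max_{0\le j\le m,\ j\ne i}f_j\big)_+\Big\|_{P,r}.
\end{equation}
Thus $b_m$ measures how far each of $m$ functions of the class can rise above all the others. The sequence $(b_m)$ is nonincreasing. For a lattice, $b_1=\|\sup\FF-\inf\FF\|_{P,r}$.

\begin{theo}\label{T1}
Let $\FF$ be a lattice.
\begin{enumerate}
\item[(i)] For $r=2$ and a universal constant $\fC$,
$$\fC^{-1}\sum_{m\ge1}b_m\le D(\FF,P)\le\Jb(\FF,P)\le\fC\sum_{m\ge1}b_m .$$
\item[(ii)] For $r\in[1,\infty)$ and $\alpha>0$, consider
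$$m^{1/r+1/\alpha}\,b_m,\qquad\e\big(\log N(\e,\FF,\|\cdot\|_{P,r})\big)^{1/\alpha},\qquad\e\big(\log\Nb(\e,\FF,\|\cdot\|_{P,r})\big)^{1/\alpha}.$$
Their suprema, over $m\ge1$ or $\e>0$, agree up to factors depending only on $(r,\alpha)$. If one of the three tends to $0$, as $m\to\infty$ or $\e\to0$, so do the other two.
\end{enumerate}
\end{theo}

\noindent\textbf{Remark}: Together with Ossiander's theorem, (i) shows that a lattice is $P$-Donsker as soon as $D(\FF,P)<\infty$. Covering numbers under the single measure $P$ are enough.

\subsection{A Gaussian comparison inequality}
\begin{theo}\label{T2}
Consider a $K$-scheme with $0<\E\|\bb\|_2^2<\infty$. Assume either that $\FF$ is a Kantorovich class, or that $\FF$ satisfies (\ref{Kmax}) and the weights are non negative. Then, for every countable $\GG\subset\FF$,
\begin{equation}\label{comp}
\E\sup_{f\in\GG}G(f)\le\sqrt{2K\,\E\|\bb\|_2^2}\;\,\Gamma(\FF).
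\end{equation}
For a Kantorovich class with $\Gamma(\FF)<\infty$ one may take $\GG=\FF$. Consequently, every Kantorovich class satisfies
\begin{equation}\label{twosided}
\Gamma(\FF)\le\sup_{n\ge1}\ \E^*\sup_{f\in\FF}\sqrt n\,(P_n-P)(f)\le\sqrt2\;\Gamma(\FF).
\end{equation}
\end{theo}

\noindent\textbf{Remark}: The constant $\sqrt2$ cannot be lowered below $\sqrt{\pi/2}$, as one observation from the uniform law on two points shows. The version with non negative weights applies, for instance, to the convex functions lying in a given bracket.

\subsection{A Donsker theorem}
\begin{theo}\label{T3}
For a Kantorovich class $\FF$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\FF$ is $P$-pregaussian.
\item[(b)] $\FF$ is $P$-Donsker.
\item[(c)] Let $K\ge1$, and let $(\beta_{i,n},Y_{i,n})_{i\ge1}$, $n\ge1$, be any $K$-schemes such that $\|\bb_n\|_2$ is bounded in probability and, in probability,
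\begin{equation}\label{cond}
\|\bb_n\|_\infty\to0,\qquad\sum_{i}\beta_{i,n}^2\,\mathrm{Cov}_{Q_{i,n}}(f,g)\to\mathrm{Cov}_P(f,g)\quad\text{for all }f,g\in\FF.
\end{equation}
Then each series (\ref{defG}) converges almost surely in $\ell^\infty(\FF)$, and the sums $G_n$ converge weakly to a tight version of $\GP$.
\end{enumerate}
\end{theo}

\noindent\textbf{Remarks}:
\begin{enumerate}
\item When $Q_{i,n}=P$, the assumptions in (c) hold as soon as $\|\bb_n\|_2\to1$ and $\|\bb_n\|_\infty\to0$ in probability. Compared with \cite[Theorem 2]{V16}, there is no entropy condition, no sign condition and no condition on $\|\bb_n\|_1$. On the other hand, that theorem covers classes that are not lattices, and baseline laws that are not dominated.
\item For general classes (b) does not imply (c). For $\beta_{i,n}=\xi_i/\sqrt n$, $i\le n$, with i.i.d.\ symmetric multipliers, the condition $\int_0^\infty\sqrt{\mathbb P(|\xi_1|>t)}\,dt<\infty$ cannot be improved \cite{LT86}. Here a finite variance suffices.
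\item The finiteness of $\Jb(\FF,P)$ cannot be added to the list, even for the upper sets of a countable ordered space (\S\ref{ex1}).
\item Theorems \ref{T2} and \ref{T3} fail for general lattices of functions, even uniformly bounded ones on a countable space (\S\ref{ex2}).
\end{enumerate}

\section{Applications}\label{sec:app}
\subsection{Upper sets of an ordered space}
Let $\preceq$ be a preorder on $\X$ that is \textit{countably determined}: there are measurable sets $O_1,O_2,\dots$ such that $x\preceq y$ if and only if $\one_{O_k}(x)\le\one_{O_k}(y)$ for all $k$. This covers every order on a countable set, the coordinatewise order on $\R^d$ or $\R^{\mathbb N}$, and the order given by a closed convex cone in a separable Banach space.

Let $\UU$ be the lattice of all measurable upper sets. It is separable, because on a finite set every upper set agrees with a finite union of finite intersections of the $O_k$. The class $\MM:=\widehat\UU$ consists of all measurable nondecreasing functions with values in $[0,1]$. Put
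$$q_m:=\sup_{C_1,\dots,C_m\in\UU}\ \min_{i\le m}P\Big(C_i\setminus\bigcup_{j\ne i}C_j\Big).$$
The sets $C_i\setminus\bigcup_{j\ne i}C_j$ are \textit{mutually incomparable}: no point of one is comparable with a point of another. Since $b_m=q_m^{1/r}$ for the class $\UU$, our three theorems give the following.

\begin{coro}\label{C1}
For every countably determined preorder and every $P$:
\begin{enumerate}
\item[(i)] $\Jb(\UU,P)<\infty$ if and only if $\sum_m\sqrt{q_m}<\infty$.
\item[(ii)] $\UU$ is Donsker if and only if it is pregaussian. In that case $m\sqrt{q_m}\to0$, and $\MM$ satisfies assertion (c) of Theorem \ref{T3}.
\item[(iii)] $\E^*\sup_{C\in\UU}(P_n-P)(C)\le\sqrt{2/n}\;\Gamma(\UU)$ for all $n$.
\end{enumerate}
\end{coro}

For the trivial order on a countable set, with masses $\pi_1\ge\pi_2\ge\dots$, we have $q_m\ge\pi_m$ and $q_{2m}\le m^{-1}\sum_{k>m}\pi_k$. By Cauchy condensation, the criterion in (i) is then the one in (\ref{DDB}).

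\subsection{Monotone functions under product laws}
Let $\X=\R^d$, $d\ge2$, with the coordinatewise order. For the uniform law on the cube, Gao and Wellner \cite{GW} showed that the $L^r$ bracketing entropy of $\MM$ has order $\e^{-\max\{d,(d-1)r\}}$, with an extra logarithmic factor in the upper bound when $r=d/(d-1)$. They conjectured that this factor is not needed, and removed it for covering numbers when $d\ge3$. Theorem \ref{T1} reduces their conjecture to the Loomis--Whitney inequality.

\begin{coro}\label{C2}
There is a constant $\fC(d)$ such that, for every product law $P$ on $\R^d$, every $r\in[1,\infty)$ and every $\e\in(0,1]$,
$$\log\Nb(\e,\MM,\|\cdot\|_{P,r})\le\fC(d)\,\e^{-\max\{d,(d-1)r\}}.$$
\end{coro}

In the plane, $\UU$ is not Donsker for the uniform law on the square \cite{D82}. The next result says exactly how atomic a product law must be for the bracketing integral to converge.

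\begin{coro}\label{C3}
Let $P=\nu_1\otimes\nu_2$ on $\R^2$. Let $T_k(m)$ be the mass of $\nu_k$ that remains after removing its $m$ heaviest atoms (all of them, if there are fewer). Then
$$\Jb(\UU,P)<\infty\quad\Leftrightarrow\quad\sum_{m\ge1}\frac{\sqrt{T_1(m)\,T_2(m)}}{m}<\infty .$$
\end{coro}
Both corollaries are proved in \S\ref{sec:cor}.

\subsection{The Kantorovich distance and the Dirichlet process prior}
Let $(\X,\rho)$ be a Polish metric space, with $\int\rho(x,x_0)^2dP(x)<\infty$. The 1-Lipschitz functions vanishing at $x_0$ form a Kantorovich class $\FF$, and $\sup_{f\in\FF}(P_n-P)(f)$ is the transport distance $W_1(P_n,P)$. Hence
$$\Gamma(\FF)\le\sup_{n\ge1}\sqrt n\;\E\,W_1(P_n,P)\le\sqrt2\;\Gamma(\FF),$$
and $\FF$ is Donsker if and only if it is pregaussian. On the line, the Donsker property was characterized by Gin\'e and Zinn \cite{GZ86}. The same conclusions hold for the bounded Lipschitz distance, and for any combination of Lipschitz, order and envelope constraints.

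Now put on the unknown law a Dirichlet process prior with finite base measure $\alpha$. Suppose that a class is $P$-Donsker and $(P+\alpha)(F^2)<\infty$. It is known that the posterior, centered at $P_n$ and scaled by $\sqrt n$, then converges weakly to $\GP$ for almost every sample (\cite{Jam}, \cite[\S12.2]{GV}). By Theorem \ref{T3}, for a Kantorovich class with $\alpha(F^2)<\infty$ this Bernstein--von Mises theorem holds exactly when its limit exists as a tight process. Total variation on a countable space, studied in \cite{V16}, is the case of the trivial order.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem \ref{T1}}
We abbreviate the covering and bracketing numbers in $L^r(P)$ to $N(\e)\le\Nb(\e)$. We may assume $b_1>0$.

\subsubsection{Lower bounds}
Take $f_0,\dots,f_m$ for which the minimum in (\ref{defb}) equals some $b>0$. For $I\subset\{1,\dots,m\}$ let $f_I:=\max_{i\in I\cup\{0\}}f_i\in\FF$. The functions $g_i:=(f_i-\max_{j\ne i}f_j)_+$ have disjoint supports, and $|f_I-f_{I'}|\ge g_i$ for $i\in I\triangle I'$. Therefore
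$$\|f_I-f_{I'}\|_{P,r}\ge|I\triangle I'|^{1/r}\,b.$$
By Hoeffding's inequality, a maximal family of subsets with $|I\triangle I'|>m/4$ has at least $e^{m/8}$ members. Hence
\begin{equation}\label{lower}
\log N(\e)\ge m/8\qquad\text{whenever }\e<m^{1/r}b_m/8 .
\end{equation}
In (ii), this bounds the supremum of the first quantity by a multiple of that of the second. Taking $\e=\eta m^{-1/\alpha}$ with $\eta>0$ arbitrary gives the corresponding statement on limits.

For $r=2$, since a geometric sum is comparable to its last term, (\ref{lower}) gives
$$\sqrt{\log N(\e)}\ge c\sum_{k\ge0}2^{k/2}\,\one\{\e<2^{k/2}b_{2^k}/8\}$$
for a universal $c>0$. Integrating, $D(\FF,P)\ge(c/8)\sum_k2^kb_{2^k}\ge(c/8)\sum_mb_m$.

\subsubsection{A combinatorial lemma}
The upper bounds rest on the following lemma. Its splitting step is in the spirit of the search procedures of Linial and Saks \cite{LS} and of the Kleitman--Winston algorithm \cite{KW}. The main point is that splitting can only stop early if there are many mutually incomparable sets.

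\begin{lem}\label{lem:comb}
Let $\mu$ be a finite measure charging every point of a finite set $\Omega$, and let $\CC$ be a lattice of subsets of $\Omega$. Put
$$p_m:=\max_{C_0,\dots,C_m\in\CC}\ \min_{1\le i\le m}\mu\Big(C_i\setminus\bigcup_{j\ne i}C_j\Big).$$
For every $\tau>0$, $\CC$ can be partitioned into at most $2^{\mu(\Omega)/\tau}$ sublattices $\DD$, each satisfying
$$\mu\Big(\bigcup\DD\setminus\bigcap\DD\Big)\le2^{10}\sum_{m\ge1}\min(p_m,\tau).$$
\end{lem}
\noindent\textbf{Proof}: For a nonempty sublattice $\DD$ let $U:=\bigcup\DD\setminus\bigcap\DD$. For $x,y\in U$, write $x\preceq y$ if every member of $\DD$ containing $x$ contains $y$. Put $\up x:=\{y\in U:x\preceq y\}$ and $\dn x:=\{y\in U:y\preceq x\}$. The smallest member $C_x$ of $\DD$ containing $x$ satisfies $C_x\cap U=\up x$.

\smallskip\noindent\textit{Step 1: splitting.} Start from $\DD=\CC$. If some $x\in U$ has $\mu(\up x)>\tau$ and $\mu(\dn x)>\tau$, split $\DD$ into the two nonempty sublattices $\{C\in\DD:x\in C\}$ and $\{C\in\DD:x\notin C\}$. The set $U$ loses $\up x$ in the first and $\dn x$ in the second. Repeating this gives a binary tree of depth at most $\mu(\Omega)/\tau$, whose leaves partition $\CC$.

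Fix a leaf $\DD$. One of the sets $\{x\in U:\mu(\up x)\le\tau\}$ and $\{x\in U:\mu(\dn x)\le\tau\}$ has measure at least $\mu(U)/2$. Call it $V_{-1}$. In both cases
\begin{equation}\label{pairs}
\sum_{x,y\in V_{-1},\ x\preceq y}\mu(\{x\})\mu(\{y\})\le\tau\mu(V_{-1}).
\end{equation}

\smallskip\noindent\textit{Step 2: sorting by degree.} The \textit{degree} of $x$ in a set $V\ni x$ is the measure of the set of points of $V$ comparable with $x$, including $x$ itself. For $j\ge0$ put $\tau_j:=2^{1-j}\tau$. Obtain $V_j$ from $V_{j-1}$ by deleting, one at a time and as long as possible, a point whose degree in the current set exceeds $\tau_j$. Then:
\begin{itemize}
\item every point of $V_j$ has degree at most $\tau_j$ in $V_j$;
\item every point of $E_j:=V_j\setminus V_{j+1}$ has degree greater than $\tau_j/2$ in $V_j$;
\item $V_j$ is empty for large $j$, since all points have positive mass.
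\end{itemize}
While $V_0$ is being formed, each comparable pair contributes to the degree of at most one deleted point at the time of its deletion. So (\ref{pairs}) gives $2\tau\mu(V_{-1}\setminus V_0)\le\tau\mu(V_{-1})$, and therefore
\begin{equation}\label{UE}
\mu(U)\le4\mu(V_0)=4\sum_{j\ge0}\mu(E_j).
\end{equation}

\smallskip\noindent\textit{Step 3: incomparable sets.} Fix $j$ with $E_j\ne\emptyset$. Each $x\in E_j$ has $\mu(V_j\cap\up x)>\tau_j/4$ or $\mu(V_j\cap\dn x)>\tau_j/4$. Suppose that the first inequality holds on a set $E\subset E_j$ with $\mu(E)\ge\mu(E_j)/2$. Let $k:=\lceil\mu(E)/(4\tau_j)\rceil$, draw $x_1,\dots,x_k$ independently from $\mu(\,\cdot\mid E)$, and put
$$A_i:=(V_j\cap\up x_i)\setminus\bigcup_{l\ne i}\up x_l .$$
By transitivity, the $A_i$ are mutually incomparable. A given $z\in V_j$ belongs to $\bigcup_{l\ne i}\up x_l$ with probability at most $(k-1)\tau_j/\mu(E)\le1/4$. Conditioning on $x_i$ and applying Markov's inequality, we get $\mu(A_i)>\tau_j/8$ with probability at least $1/2$. Some outcome thus yields
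$$m\ge k/2\ge\mu(E_j)/(16\tau_j)$$
mutually incomparable subsets of $U$, each of measure greater than $\tau_j/8$. If instead the second inequality holds on half of $E_j$, the same argument for the reversed order gives the same conclusion.

Call these sets $A_1,\dots,A_m$. The choice $C_0:=\bigcap\DD$ and $C_i:=\bigcup_{x\in A_i}C_x$ shows that $p_m>\tau_j/8$. Let $w(t):=\#\{m:p_m>t\}$. As $(p_m)$ is nonincreasing, we have proved
$$\mu(E_j)\le16\tau_j\,w(\tau_j/8)\le2^8\int_{\tau_j/16}^{\tau_j/8}w(t)\,dt .$$
By (\ref{UE}), $\mu(U)\le2^{10}\int_0^\tau w(t)\,dt=2^{10}\sum_m\min(p_m,\tau)$. $\Box$

\subsubsection{Upper bounds}
Put $\theta_M:=\sum_{m\ge M}m^{1/r-1}b_m$ and $\fC_r:=2^{r+12}$.

\begin{lem}\label{lem:half}
If $M\ge1$ is an integer and $\e>0$ satisfies $\e\ge\fC_r\theta_M$, then $\Nb(\e/2)\le2^{\fC_rM}\Nb(\e)$.
\end{lem}
\noindent\textbf{Proof}: A finite union of brackets is closed in $\R^\X$, so it covers $\FF$ as soon as it covers $\FF_0$. Fix a bracket $\llbracket f^-,f^+\rrbracket$ of size at most $\e$, and put $\Delta:=f^+-f^-$. It suffices to cover the countable lattice $\GG:=\FF_0\cap\llbracket f^-,f^+\rrbracket$ by at most $2^{\fC_rM}$ brackets of size at most $\e/2$.

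First let $\mathcal L$ be a finite sublattice of $\GG$. On $\{(x,t):f^-(x)<t\le f^+(x)\}$ consider the measure $d\mu:=\Delta(x)^{r-1}dP(x)\,dt$, of total mass at most $\e^r$. The subgraphs $\{(x,t):f^-(x)<t\le f(x)\}$, $f\in\mathcal L$, form a lattice of sets. We apply Lemma \ref{lem:comb} to it, taking for $\Omega$ the atoms of positive measure of the finite algebra that it generates.

To bound $p_{2m}$, take $f_0,\dots,f_{2m}\in\mathcal L$ and put $g_i:=(f_i-\max_{j\ne i}f_j)_+$. The part of the $i$-th subgraph outside the others has measure
$$P(g_i\Delta^{r-1})\le\|g_i\|_{P,r}\;P\big(\Delta^r\one_{\{g_i>0\}}\big)^{1-1/r}.$$
The $g_i$ have disjoint supports, so at least $m$ of the indices $1,\dots,2m$ satisfy $P(\Delta^r\one_{\{g_i>0\}})\le\e^r/m$. One of these has $\|g_i\|_{P,r}\le b_m$, because discarding the other indices can only increase $g_i$. Hence $p_{2m+1}\le p_{2m}\le\e^{r-1}m^{1/r-1}b_m$. With $\tau:=\e^r/(\fC_rM)$,
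$$2^{10}\sum_m\min(p_m,\tau)\le2^{10}\big(2M\tau+2\e^{r-1}\theta_M\big)\le(\e/2)^r .$$
So $\mathcal L$ splits into at most $2^{\fC_rM}$ parts, in each of which the difference $\Delta'\le\Delta$ between the maximum and the minimum satisfies $P(\Delta'^r)\le P(\Delta'\Delta^{r-1})\le(\e/2)^r$.

Finitely many functions generate a finite lattice, so $\GG$ is an increasing union of finite sublattices. Number the parts of each of them. Along a diagonal subsequence, the number given to each $f\in\GG$ is eventually constant, and this defines a partition of $\GG$. By monotone convergence, the infimum and supremum of each part form a bracket of size at most $\e/2$. $\Box$

\medskip
We may assume $\theta_1<\infty$, since otherwise the upper bounds to be proved are trivial. Put $\e_k:=2^{-k}b_1$, and let $M_k$ be the least $M\ge1$ with $\fC_r\theta_M\le\e_k$. Since $\Nb(\e_0)=1$, Lemma \ref{lem:half} gives
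\begin{equation}\label{iter}
\log\Nb(\e_{k+1})\le\fC_r\sum_{j=0}^kM_j .
\end{equation}
If $b_m\le Bm^{-1/r-1/\alpha}$ for all $m$, then $\theta_M\le(1+\alpha)BM^{-1/\alpha}$ and $\e_k\le B$. So $M_k$, and then the right side of (\ref{iter}), is at most $(B/\e_k)^\alpha$ times a constant depending on $(r,\alpha)$. Likewise, $b_m=o(m^{-1/r-1/\alpha})$ makes both $o(\e_k^{-\alpha})$. This proves (ii).

For $r=2$, (\ref{iter}) gives
$$\Jb(\FF,P)\le\sum_{k\ge0}\e_{k+1}\sqrt{\log\Nb(\e_{k+1})}\le\sqrt{\fC_2}\,\sum_{j\ge0}\e_j\sqrt{M_j}.$$
Now $\sqrt{M_j}\le1+\sum_{1\le M<M_j}M^{-1/2}$, and $M<M_j$ means $\e_j<\fC_2\theta_M$. Therefore
$$\sum_{j\ge0}\e_j\sqrt{M_j}\le2b_1+2\fC_2\sum_{M\ge1}\frac{\theta_M}{\sqrt M}\le2b_1+4\fC_2\sum_{m\ge1}b_m ,$$
which proves (i). $\Box$

\subsection{Proof of Theorem \ref{T2}}
The left inequality in (\ref{twosided}) follows from the finite dimensional central limit theorem and uniform integrability. For the rest we may assume $\Gamma(\FF)<\infty$. Fix $\ff=(f_1,\dots,f_k)\in\FF^k$ and $\sigma>0$, and define
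\begin{equation}\label{Phi}
\Phi(z):=\E\max_{j\le k}\big(z_j+\sigma\GP(f_j)\big),\qquad z\in\R^k .
\end{equation}
This function is convex and 1-Lipschitz for the supremum norm. It satisfies $\Phi(z)\ge\max_jz_j$ and $\Phi(0)\le\sigma\Gamma(\FF)$.

Gaussian smoothing of a maximum, followed by integration by parts, is a familiar device in online learning \cite{ALST}. Gaussian perturbations have also been used there for dominated conditional laws \cite{BDGR}. The additional observation in the next lemma is that, as a function of the new observation, the perturbed maximum is an affine image of a member of $\FF$. This gives a second order bound with no remainder.

\begin{lem}\label{lem:step}
Let $Q\le KP$ be a probability measure and $z\in\R^k$. If $\FF$ satisfies (\ref{Kmax}) and $t\ge0$, or (\ref{Kmin}) and $t\le0$, then
$$\int\Phi\big(z+t(\ff(y)-Q(\ff))\big)\,dQ(y)\le\Phi(z)+\frac{Kt^2}{2\sigma}\,\Gamma(\FF).$$
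\end{lem}
\noindent\textbf{Proof}: First let $Q=P$ and $K=1$. Let $\xi=(\xi_1,\dots,\xi_d)$ be an orthonormal basis of the span of the $f_j-P(f_j)$ in $L^2(P)$; if $d=0$ there is nothing to prove. Put $a(f):=P(f\xi)\in\R^d$, and let $\gamma$ be a standard Gaussian vector of $\R^d$. Then $f_j-P(f_j)=\langle a(f_j),\xi\rangle$ almost surely, and $(\langle a(f_j),\gamma\rangle)_j$ has the law of $(\GP(f_j))_j$. By Bessel's inequality, $|a(f)-a(g)|^2\le\mathrm{Var}_P(f-g)$. So the Sudakov--Fernique inequality gives
\begin{equation}\label{SF}
\E\sup_{f\in\FF}\langle a(f),\gamma\rangle\le\Gamma(\FF).
\end{equation}
Let $H(v):=\max_j(z_j+\langle a(f_j),v\rangle)$. The integral to be bounded is
$$\Psi(t):=\int\E H\big(\sigma\gamma+t\xi(y)\big)\,dP(y),$$
and $\Psi(0)=\Phi(z)$. The map $v\mapsto\E H(\sigma\gamma+v)$ is smooth and Lipschitz, with gradient $\sigma^{-1}\E[\gamma H(\sigma\gamma+v)]$. Since $\xi$ is square integrable, Fubini's theorem yields
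\begin{equation}\label{deriv}
\Psi'(t)=\frac1\sigma\,\E\int\langle\gamma,\xi(y)\rangle\,H\big(\sigma\gamma+t\xi(y)\big)\,dP(y).
\end{equation}
Fix $\gamma$ and $t>0$. For almost every $y$,
$$t^{-1}H\big(\sigma\gamma+t\xi(y)\big)=c+\max_{j\le k}\big(f_j(y)-s_j\big),$$
where $c$ and the $s_j$ do not depend on $y$, and $\min_js_j=0$. Starting from an index with $s_j=0$ and applying (\ref{Kmax}) repeatedly, we see that $\phi:=\max_j(f_j-s_j)$ belongs to $\FF$. For $t<0$ the left side equals $c+\phi$ with $\phi=\min_j(f_j+s_j)$ and $\min_js_j=0$, and $\phi\in\FF$ by (\ref{Kmin}).

As $P(\xi)=0$, the inner integral in (\ref{deriv}) equals $t\langle a(\phi),\gamma\rangle$. By (\ref{SF}), $\Psi'(t)/t\le\Gamma(\FF)/\sigma$. Integrating gives $\Psi(t)\le\Psi(0)+t^2\Gamma(\FF)/(2\sigma)$.

For general $Q$, let $\varphi(v):=\Phi(z+t(v-Q(\ff)))$. Let $\ell\le\varphi$ be an affine function that agrees with $\varphi$ at $P(\ff)$. Then
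$$Q(\varphi\circ\ff)-\varphi(Q(\ff))\le Q\big((\varphi-\ell)\circ\ff\big)\le KP\big((\varphi-\ell)\circ\ff\big)=K\big[P(\varphi\circ\ff)-\varphi(P(\ff))\big].$$
The first case, at the point $z+t(P(\ff)-Q(\ff))$, bounds the last difference. $\Box$

\medskip
Apply Lemma \ref{lem:step} conditionally on $\cA_{i-1}$, with $z=S_{i-1}(\ff)$, $t=\beta_i$ and $Q=Q_i$. Summing over $i\le m$,
$$\E\max_{j\le k}S_m(f_j)\le\E\,\Phi(S_m(\ff))\le\Big(\sigma+\frac{K\,\E\|\bb\|_2^2}{2\sigma}\Big)\Gamma(\FF).$$
Choose $\sigma^2=K\E\|\bb\|_2^2/2$. Since $S_m(f_j)\to G(f_j)$ in $L^2$, this proves (\ref{comp}) for finite $\GG$. Monotone convergence extends it to countable $\GG$. The case $\GG=\FF$, and with it (\ref{twosided}), follows from the next lemma.

\begin{lem}\label{lem:def}
Let $\FF$ be a Kantorovich class with $\Gamma(\FF)<\infty$. For any $K$-scheme, the following holds almost surely. The series (\ref{defG}) converges in $\ell^\infty(\FF)$, and for all $f\in\FF$ and $\eta>0$ there is $g\in\FF_0$ with $\|f-g\|_{P,2}\le\eta$ and $|G(f)-G(g)|\le\eta$.
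\end{lem}
\noindent\textbf{Proof}: By Sudakov's minoration and Theorem \ref{T1}(ii), for each $\eta>0$ finitely many brackets of size at most $\eta$ cover $\FF$. Given $f\in\FF$, remove those brackets that do not contain $f$. What remains of $\FF$ is a neighborhood of $f$ for the product topology, and all its members are within $\eta$ of $f$ in $L^2(P)$. So $f$ can be approximated from $\FF_0$ simultaneously in $L^2(P)$ and at any finite set of points. Since $Q_i\le KP$, the approximation property holds for every finite sum of terms of (\ref{defG}). It passes to uniform limits.

It remains to prove uniform convergence. Replacing $\beta_i$ by $\beta_i\one\{\sum_{j\le i}\beta_j^2\le R\}$ with $R$ arbitrary, we may assume that $\|\bb\|_2$ is bounded. For fixed $m$, the sequence $\|S_l-S_m\|_\FF=\|S_l-S_m\|_{\FF_0}$, $l\ge m$, is a submartingale. Applying (\ref{comp}) to the weights $\pm\beta_i\one\{m<i\le l\}$ bounds the oscillation of $S_l-S_m$, and its value at one function is bounded through its variance. This gives
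$$\E\|S_l-S_m\|_\FF\le\sqrt K\big(2\sqrt2\,\Gamma(\FF)+\|F\|_{P,2}\big)\Big(\E\sum_{i>m}\beta_i^2\Big)^{1/2}.$$
By Doob's maximal inequality, $(S_m)$ is almost surely Cauchy in $\ell^\infty(\FF)$. $\Box$

\subsection{Proof of Theorem \ref{T3}}
The implications (c)$\Rightarrow$(b)$\Rightarrow$(a) are immediate. Assume (a). By Lemma \ref{lem:def}, the $G_n$ are well defined.

\subsubsection{Finite dimensional convergence}
Let $f$ be in the linear span of $\FF$, and put $\bar f:=|f|+KP(|f|)$. We may discard the weights larger than $1$ in absolute value, and cut the series at a large deterministic index. This changes $G_n(f)$ and the sums in (\ref{cond}) by terms tending to $0$ in probability. The conditional Lindeberg sum at level $\eta$ is at most
$$K\|\bb_n\|_2^2\;P\big(\bar f^{\,2}\,\one\{\|\bb_n\|_\infty\bar f>\eta\}\big),$$
which tends to $0$ in probability. The sum of the conditional variances tends to the constant $\mathrm{Var}_P(f)$. By the martingale central limit theorem \cite[Corollary 3.1]{HH}, $G_n(f)$ converges in law to $\GP(f)$.

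\subsubsection{Asymptotic equicontinuity}
Since $\FF$ is totally bounded in $L^2(P)$, by \cite[Theorems 1.5.4 and 1.5.7]{VW} it remains to show that
$$W_n(\delta):=\sup\big\{|G_n(f)-G_n(g)|:\ f,g\in\FF,\ \|f-g\|_{P,2}<\delta\big\}$$
tends to $0$ in probability as $n\to\infty$ and then $\delta\to0$. By Lemma \ref{lem:def}, the supremum may be restricted to $\FF_0$.

Choose $\kappa_n\downarrow0$ with $\mathbb P(\|\bb_n\|_\infty>\kappa_n)\to0$. Multiplying $\beta_{i,n}$ by $\one\{|\beta_{i,n}|\le\kappa_n,\ \sum_{j\le i}\beta_{j,n}^2\le R\}$ gives another $K$-scheme. For large $R$ and $n$, it equals the original one with probability close to $1$. After rescaling, we may thus assume $\|\bb_n\|_2\le1$ and $\|\bb_n\|_\infty\le\kappa_n$.

Fix $\e>0$ and cover $\FF$ by $N:=\Nb(\e,\FF,\|\cdot\|_{P,2})$ brackets $\llbracket f_j^-,f_j^+\rrbracket$ of size at most $\e$. Each $\FF_j:=\FF\cap\llbracket f_j^-,f_j^+\rrbracket$, $1\le j\le N$, is a Kantorovich class with $\Gamma(\FF_j)\le\omega(\e)$. Pick $h_j\in\FF_j$, and add these functions to $\FF_0$.

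Fix $n$ and drop it from the notation. Let $\ff_j$ be any finite list of members of $\FF_j$, and let $\Phi_j$ be the corresponding function (\ref{Phi}) with $\sigma=1$. Define
$$Z_i^j:=\Phi_j(S_i(\ff_j))-S_i(h_j),\qquad X_i^j:=Z_i^j-Z_{i-1}^j.$$
Then $Z_0^j\le\omega(\e)$, and $Z_i^j\ge S_i(f)-S_i(h_j)$ for every $f$ in the list. Write $\E_{i-1}$ for expectation given $\cA_{i-1}$. Since $S_i(h_j)$ is a martingale, Lemma \ref{lem:step} applied to $\FF_j$ gives
$$\E_{i-1}X_i^j\le K\beta_i^2\,\omega(\e)/2 .$$
Put $R_j:=f_j^+-f_j^-+\sqrt K\e$. The function $\Phi_j$ is 1-Lipschitz and commutes with the addition of a constant to all coordinates. Also $Q_i(f_j^+-f_j^-)\le\sqrt K\e$. Hence
$$|X_i^j|\le|\beta_i|R_j(Y_i),\qquad\E_{i-1}(X_i^j)^2\le4K\beta_i^2\e^2 .$$

Let $\lambda:=\sqrt{\log(2N)}/\e$ and $\tilde X_i^j:=\min(X_i^j,1/\lambda)$. Since $e^x\le1+x+x^2$ for $x\le1$,
$$\E_{i-1}\exp(\lambda\tilde X_i^j)\le\exp\Big(K\beta_i^2\big(\lambda\omega(\e)/2+4\lambda^2\e^2\big)\Big).$$
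The associated exponential supermartingale and the bound $\|\bb\|_2\le1$ show that, for all $m$, $\E\exp(\lambda\sum_{i\le m}\tilde X_i^j)\le\exp(K(\lambda\omega(\e)/2+4\lambda^2\e^2))$. Summing over $j$ and using Jensen's inequality,
$$\E\max_{j\le N}\sum_{i\le m}\tilde X_i^j\le K\omega(\e)/2+(4K+1)\,\e\sqrt{\log(2N)} .$$
Moreover $(x-1/\lambda)_+\le\lambda x^2\one\{|x|>1/\lambda\}$, so
$$\E\sum_{j\le N}\sum_{i\le m}(X_i^j-\tilde X_i^j)\le\lambda K\sum_{j\le N}P\big(R_j^2\,\one\{\lambda\kappa_nR_j>1\}\big).$$
The right side tends to $0$ as $n\to\infty$.

None of these bounds depends on $m$ or on the lists. Let $m\to\infty$, let the lists exhaust $\FF_j\cap\FF_0$, and repeat the argument with $-\bb_n$. For
$$\Lambda_n:=\max_{j\le N}\ \sup_{f\in\FF_j\cap\FF_0}|G_n(f)-G_n(h_j)|$$
we obtain
\begin{equation}\label{osc}
\limsup_{n\to\infty}\E\Lambda_n\le3K\omega(\e)+10K\e\sqrt{\log(2N)} .
\end{equation}

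For each pair $(j,j')$ for which this is possible, select $f\in\FF_j\cap\FF_0$ and $g\in\FF_{j'}\cap\FF_0$ with $\|f-g\|_{P,2}<\delta$. Each selected pair has $\E|G_n(f)-G_n(g)|\le\sqrt K\delta$. Comparing any other pair with a selected one gives
$$\E W_n(\delta)\le4\,\E\Lambda_n+N^2\sqrt K\,\delta .$$
Let $n\to\infty$, then $\delta\to0$, then $\e\to0$. The right side of (\ref{osc}) tends to $0$ by (\ref{omega}), Sudakov's minoration, and Theorem \ref{T1}(ii) with $r=\alpha=2$. $\Box$

\subsection{Proof of Corollaries \ref{C2} and \ref{C3}}\label{sec:cor}
Let $P=\nu_1\otimes\dots\otimes\nu_d$, and let $P^{(k)}$ be the product of all factors but $\nu_k$. For a Borel set $A$, let $A^{(k)}\subset\R^{d-1}$ be the set of lines in direction $k$ that meet $A$ in positive $\nu_k$-measure. The Loomis--Whitney inequality for product measures \cite{Fin} gives
\begin{equation}\label{LW}
P(A)^{d-1}\le\prod_{k=1}^dP^{(k)}(A^{(k)}).
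\end{equation}
If $A_1,\dots,A_m$ are mutually incomparable, then $A_1^{(k)},\dots,A_m^{(k)}$ are disjoint for each $k$.

\medskip\noindent\textbf{Proof of Corollary \ref{C2}}: Let $r_0:=d/(d-1)$. By (\ref{LW}) and the arithmetic--geometric mean inequality, mutually incomparable sets satisfy $\sum_iP(A_i)^{1/r_0}\le1$. Take $f_0,\dots,f_m\in\MM$. For each $t$, the sets $A_i(t):=\{f_i>t\ge\max_{j\ne i}f_j\}$ are mutually incomparable. By Minkowski's inequality,
$$\sum_{i=1}^m\big\|(f_i-\max_{j\ne i}f_j)_+\big\|_{P,r_0}\le\int_0^1\sum_{i=1}^mP(A_i(t))^{1/r_0}\,dt\le1 .$$
So $b_m\le m^{-1}=m^{-1/r_0-1/d}$, and Theorem \ref{T1}(ii) gives the claim for $r=r_0$. For $r<r_0$ it follows by monotonicity of the norms. For $r>r_0$, truncate the brackets to $[0,1]$ and use $\|\Delta\|_{P,r}^r\le\|\Delta\|_{P,r_0}^{r_0}$ for $0\le\Delta\le1$. $\Box$

\medskip\noindent\textbf{Proof of Corollary \ref{C3}}: By Corollary \ref{C1}(i) and the monotonicity of $(q_m)$, it suffices to prove
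$$q_{4m}\le T_1(m)T_2(m)/m^2\le4q_m .$$
Among disjoint subsets of the line, at most $m$ contain one of the $m$ heaviest atoms of $\nu_k$, and fewer than $m$ of the others have $\nu_k$-measure above $T_k(m)/m$. Applying this on both axes and using (\ref{LW}) gives the first inequality.

For the second, we may assume $s_k:=T_k(m)/(2m)>0$ for $k=1,2$. We claim that there are $m$ disjoint intervals of $\nu_k$-measure at least $s_k$. If $\nu_k$ has $m$ atoms of mass at least $s_k$, take these. Otherwise, the measure left after removing the $m$ heaviest atoms has mass $2ms_k$ and atoms lighter than $s_k$, and we cut it at its quantiles of levels $2s_k,4s_k,\dots,2(m-1)s_k$. List the intervals in increasing order as $I_1^k,\dots,I_m^k$. The rectangles $I_i^1\times I^2_{m+1-i}$ are mutually incomparable, and the upper quadrants that they generate show $q_m\ge s_1s_2$. $\Box$

\section{Appendix: two counterexamples}
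In both examples $\X$ is countable. We use the isonormal process $W(f):=\sum_xf(x)\sqrt{P(\{x\})}\,\gamma_x$, with independent standard normal $\gamma_x$, so that $\GP(f)=W(f)-P(f)W(1)$. A bounded class is pregaussian if $\E\sup_f|W(f\one_{\X\setminus\X_n})|\to0$ for some finite sets $\X_n$, since $W$ is then a uniform limit in mean of finite dimensional processes.

\subsection{Upper sets that are Donsker with an infinite bracketing integral}\label{ex1}
Let $\X$ be the disjoint union of sets $B_k$, $k\ge1$, with $m_k:=\lceil4^k/k^2\rceil$ points. Spread the mass $3\cdot4^{-k}$ uniformly over $B_k$. Put $x\prec y$ when $x\in B_k$, $y\in B_l$ and $k<l$. The points of $B_k$ are mutually incomparable, so $m_k\sqrt{q_{m_k}}\ge1/k$. As $m_k\ge2m_{k-1}$ for large $k$, we get $\sum_m\sqrt{q_m}=\infty$. Thus $\Jb(\UU,P)=\infty$.

A nonempty upper set is the union of a subset of some $B_k$ and of all the later blocks. The variable $V_k:=\sum_{x\in B_k}|W(\{x\})|$ has mean $O(1/k)$ and variance at most $3\cdot4^{-k}$. Hence
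$$\E\sup_{C\in\UU}\Big|W\Big(C\cap\bigcup_{k\ge n}B_k\Big)\Big|\le\sup_{k\ge n}\E V_k+\sum_{k\ge n}\big(\E|V_k-\E V_k|+\E|W(B_k)|\big)\to0 .$$
So $\UU$ is pregaussian, and it is Donsker by Corollary \ref{C1}.

\subsection{A bounded pregaussian lattice that is not Donsker}\label{ex2}
For $k\ge1$ put $L_k:=2^k$, let $n_k$ be a perfect square, and put $m_k:=k\sqrt{n_k}$. The $k$-th block consists of $m_k$ complete binary trees, whose vertices $v$ have depths $|v|=0,\dots,L_k-1$. Each vertex has mass $1/(n_kL_k)$. We take $n_k$ so large that the block has mass at most $2^{-k}$. The remaining mass goes to one extra point, where all functions vanish.

Let $\FF$ consist of the functions $f_A(v):=2^{-|v|}\one_A(v)$, where $A$ is any set of vertices that contains the descendants of its members. This is a lattice of $[0,1]$-valued functions.

Consider one tree of block $k$. Put $\Sigma_v:=\sum_w2^{|v|-|w|}W(\{w\})$, the sum being over $v$ and its descendants. Its variance is at most $2/(n_kL_k)$. The contribution of the tree to $W(f_A)$ is $\sum_v2^{-|v|}\Sigma_v$, summed over the vertices of $A$ that have no proper ancestor in $A$. A uniformly chosen branch passes through $v$ with probability $2^{-|v|}$, and meets at most one such vertex. So, for every $A$, the contribution is bounded in absolute value by the average over branches of $\max_{v\in\text{branch}}|\Sigma_v|$. The expected supremum for the whole block is therefore at most
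$$2m_k\sqrt{\frac{\log(2L_k)}{n_kL_k}}=2k\sqrt{\frac{\log(2L_k)}{L_k}} .$$
This is summable in $k$, so $\FF$ is pregaussian.

Now take a sample of size $n=n_k$. Let $A$ consist of the sample points in block $k$ and their descendants. Then $\E[nP_n(f_A)]=m_k$. A vertex $v$ lies in $A$ with probability at most $(|v|+1)/L_k$, so
$$\E[nP(f_A)]\le\frac{m_k}{L_k}\sum_{l=1}^{L_k}\frac l{L_k}\le\frac34\,m_k .$$
Hence $\E\sup_{f\in\FF}\sqrt n\,(P_n-P)(f)\ge k/4$ for $n=n_k$. By the Efron--Stein inequality, these suprema have variance at most $1$. They are therefore not bounded in probability, and $\FF$ is not Donsker.

\end{document}
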